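# Private Low-Rank Approximation without Additive Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Known algorithms for low-rank approximation under entry-level differential privacy pay an additive error proportional to the amount by which an entry may change. They pay it even when the input has exactly low rank. We show that this error can be removed for incoherent matrices, even if an entry may change arbitrarily. Our main theorem gives an efficient $(\varepsilon,\delta)$-private algorithm that releases a matrix to spectral error $\lambda$ whenever its ridge leverage scores at scale $\lambda$ are at most $\varepsilon/\mathrm{polylog}$. It makes no assumption on rank or spectral gap. We derive two applications.

**Relative error.** If the top $k$ singular subspaces have leverage scores at most $\varepsilon/\mathrm{polylog}$, we obtain a rank-$k$ approximation with error $\tilde O(\varepsilon^{-1/2})\,\sigma_{k+1}$ and no additive term. In particular, incoherent low-rank matrices can be released exactly. Both the ratio and the leverage threshold are optimal up to logarithmic factors.

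**Incoherent singular vectors.** For a $d\times d$ matrix of coherence $\mu$, the setting of Hardt and Price, we obtain a $1+\tilde O(\sqrt{k\mu/(\varepsilon d)})$ approximation in Frobenius norm for all $k$ up to $\varepsilon d/(\mu\,\mathrm{polylog})$.

## 1 Introduction

The private power method of Hardt and Price [HP14] hides a change of at most $1$ in one entry of a matrix $A\in\mathbb R^{d\times d}$. Its error depends on the coherence of $A$ in place of the dimension. The sharpest published bound of this kind is due to d'Orsi and Novikov [dN25]. They recover the top $k$ singular vectors up to an angle
$$\tilde O\left(\frac{\sqrt{k\mu_k}}{\varepsilon(\sigma_k-\sigma_{k+1})}\right),\tag{1}$$
where $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values and $\mu_k$ is the coherence of the top $k$ singular subspaces.

The numerator of (1) does not shrink as $A$ approaches a matrix of rank $k$. It also grows by a factor $W$ if changes of size $W$ must be hidden. Yet each entry of an incoherent low-rank matrix is determined by the others, so an accurate algorithm need not rely on any one of them. This suggests a question: *can incoherence remove the additive error altogether?*

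We show that it can, under a stronger notion of privacy. Throughout, two matrices are *neighbors* if they differ in one entry **by any amount**. An algorithm $\mathcal M$ is *$(\varepsilon,\delta)$-private* if $\Pr\{\mathcal M(A)\in S\}\le e^\varepsilon\Pr\{\mathcal M(A')\in S\}+\delta$ for all neighbors $A,A'$ and all events $S$. Matrices need not be symmetric, and rectangular ones can be padded with zeros.

We measure incoherence one scale at a time. For $\lambda>0$, let $\ell_\lambda(A)$ be the largest diagonal entry of the two matrices
$$AA^\top(AA^\top+\lambda^2I)^{-1}\qquad\text{and}\qquad A^\top A(A^\top A+\lambda^2I)^{-1}.\tag{2}$$
These entries are the *ridge leverage scores* of $A$. They discount singular vectors whose singular values are well below $\lambda$. As $\lambda\to0$, the quantity $\ell_\lambda(A)$ increases to $\ell(A)$, the largest diagonal entry of the projections onto the row and column spaces of $A$.

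**Theorem 1.1.** *Let $d\ge2$, $\varepsilon,\delta\in(0,1/2]$ and $0<\lambda_{\min}\le\lambda_{\max}$. Put*
$$\Gamma=\log\frac{d\,\bigl(2+\log(\lambda_{\max}/\lambda_{\min})\bigr)}{\varepsilon\delta},\qquad \alpha=\frac{\varepsilon}{C\,\Gamma^5},$$
*where $C$ is a large absolute constant. There is an efficient algorithm that is $(\varepsilon,\delta)$-private on all of $\mathbb R^{d\times d}$ and has the following guarantee. If $\ell_\lambda(A)\le\alpha$ for some $\lambda\in[\lambda_{\min},\lambda_{\max}]$, then with probability $1-\delta$ its output satisfies $\|A-\hat A\|\le\lambda$.*

The algorithm is not told $\lambda$, and the range of scales enters only through a double logarithm. By *efficient* we mean that it uses polynomially many arithmetic operations, random draws and explicit convex programs of polynomial size. We treat all of these as exact. The notation $\tilde O$ hides powers of $\Gamma$.

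> **Input:** Matrix $A$, parameters $\varepsilon,\delta,\lambda_{\min},\lambda_{\max}$.
>
> 1. Let $(B_0,c_0)\leftarrow\mathrm{Init}(A)$.
> 2. For $j=0$ to $T-1$: let $(Z_j,B_{j+1})\leftarrow\mathrm{Refine}(A,B_j,c_j)$ and $c_{j+1}\leftarrow c_j/2$.
> 3. List the spectral-norm balls $\mathrm{Ball}(B_0,c_0),\mathrm{Ball}(Z_0,Kc_0),\dots,\mathrm{Ball}(Z_{T-1},Kc_{T-1})$.
>
> **Output:** A common point of the longest initial segment of the list that has one.
>
> *Figure 1: The residual method. Section 2 specifies $T$, $K$ and the subroutines.*

Figure 1 describes the algorithm. The private power method scales its noise to the largest entry of its iterate, whereas we scale ours to the current residual $A-B_j$. If the rows and columns of the residual have length at most $c$, we can release it to spectral error $Kc$, where $K=\tilde O(\varepsilon^{-1/2})$. Incoherence then lets us turn spectral error $\rho$ into row and column error $O(\sqrt\alpha\,\rho)$. Together the two steps shrink the residual once $\alpha$ is somewhat below $\varepsilon$.

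### 1.1 Application to relative-error approximation

Write $A_k$ for a best rank-$k$ approximation of $A$. Call $A$ a *$b$-bit matrix* if its entries are multiples of $2^{-b}$ of magnitude at most $2^b$. For such matrices we can take $\Gamma=O(\log(db/(\varepsilon\delta)))$, and no additive term remains.

**Corollary 1.2.** *There is an efficient $(\varepsilon,\delta)$-private algorithm whose output on a $b$-bit matrix $A$ satisfies, with probability $1-\delta$,*
$$\|A-\hat A\|\le\tilde O(\varepsilon^{-1/2})\cdot\inf\{\|A-L\|:\ell(L)\le\alpha/2\}.$$
*In this event, $\|A-\hat A_k\|\le\tilde O(\varepsilon^{-1/2})\,\sigma_{k+1}$ for every $k$ with $\ell(A_k)\le\alpha/2$. If $\ell(A)\le\alpha/2$, then $\hat A=A$.*

In the usual normalization $\ell(A_k)=k\mu_k/d$. The hypothesis therefore allows $k\mu_k$ to be as large as $\varepsilon d/\mathrm{polylog}$. Within that range the ratio depends on neither $k$ nor $\mu_k$. The next theorem shows that only logarithmic factors can be improved.

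**Theorem 1.3.** *Let $\varepsilon\le1/6$, $\delta\le\varepsilon/10$ and $d\ge1/\varepsilon$. For every $(\varepsilon,\delta)$-private algorithm and each item below, there is a nonzero matrix $A$ as described on which the stated error occurs with probability at least $1/4$.*

1. *$A$ has rank one and $\ell(A)\le4\varepsilon$. The error is $\|A-\hat A\|>\|A\|/4$.*
2. *$\ell(A_1)=1/d$. The error is $\|A-\hat A\|>\sigma_2/(16\sqrt\varepsilon)$.*
3. *$\ell_\lambda(A)\le a$, for any prescribed $a,\lambda>0$. The error is $\|A-\hat A\|>\lambda\sqrt{a/\varepsilon}/8$.*

Thus there is a transition at leverage about $\varepsilon$. Below it the best approximation ratio is $\tilde\Theta(\varepsilon^{-1/2})$, and above it no finite ratio is possible. For $a\le\alpha$, Theorem 1.1 matches the third item up to logarithms, by the scaling property in Lemma 2.1(c).

### 1.2 Application to matrices with incoherent singular vectors

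Hardt and Price work with the coherence $\mu=\mu(A)$, for which all singular vectors have entries of magnitude at most $\sqrt{\mu/d}$. Under this assumption our error depends only on the far tail of the spectrum.

**Corollary 1.4.** *Let $A$ be a $b$-bit matrix of coherence $\mu$. Put $m=\lfloor\alpha d/(2\mu)\rfloor$ and $\tau=\|A-A_m\|_F/\sqrt d$. With probability $1-\delta$, the output of the algorithm of Corollary 1.2 satisfies, for all $k$,*
$$\|A-\hat A_k\|\le\sigma_{k+1}+\tilde O\bigl(\tau\sqrt{\mu/\varepsilon}\bigr),\qquad \|(I-XX^\top)U\|\le\tilde O\left(\frac{\tau\sqrt{\mu/\varepsilon}}{\sigma_k-\sigma_{k+1}}\right).$$
*Here $U$ and $X$ hold the top $k$ left singular vectors of $A$ and $\hat A$. For all $k\le m$ it also satisfies*
$$\|A-\hat A_k\|_F\le\Bigl(1+\tilde O\bigl(\sqrt{k\mu/(\varepsilon d)}\bigr)\Bigr)\|A-A_k\|_F.$$

The size of the protected change has been replaced by $\tau$, the root mean square length of a row of the tail. For example, suppose that $\sigma_j=\sigma_1j^{-s}$ for a constant $s>1/2$. Then the excess spectral error is $\sigma_1\cdot\tilde O(\mu/(\varepsilon d))^{s}$, which decreases with the dimension.

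The bound (1) remains better when the tail is heavy and only unit changes need protection. Ours is better when the tail is light or the protected changes are large, and the advantage is unbounded.

### 1.3 Related Work

**Privacy.** Hardt and Roth [HR12, HR13] introduced coherence into private spectral analysis and proved worst-case additive lower bounds in terms of it. Their upper bounds were improved in [HP14, BDWY16, dN25]. All of these guarantees have an additive term, as do the mixed multiplicative and additive guarantees of Upadhyay [Upa18].

The results closest in spirit are those of Singhal and Steinke [SS21] and Tsfadia [Tsf24]. They protect whole rows and recover a *subspace*, with an error that vanishes as the data approach it. The matrix itself cannot be released in that model. We know of no earlier purely multiplicative guarantee for private low-rank approximation.

**Graph release.** One of our subroutines releases a matrix whose rows and columns have $\ell_1$-norm at most $\Delta$. Eliáš et al. [EKKL20] treated the analogous problem for cuts, using mirror descent and the stability of a regularized convex program. Fan et al. [FLPXZ26] obtained spectral error $\tilde O((d\Delta)^{1/4}/\sqrt\varepsilon)$ for graphs of degree $\Delta$. A polynomial dependence on $d$ would spoil our leverage threshold, so Section 3 proves the bound we need. That section also uses the projection mechanism of Nikolov, Talwar and Zhang [NTZ13].

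**Numerical analysis and robust estimation.** Ridge leverage scores come from the literature on column sampling [AM15, CMM17]. The tolerance of incoherent matrices to sparse corruption is the basis of robust PCA [CLMW11]. Geometrically shrinking thresholds appear there [NNSAJ14] and in private estimation [BDKU20]. Our initialization combines a Nyström-type approximation [TR10] with subsample-and-aggregate [NRS07]. The output rule in Figure 1 is Lepski's method [Lep91].

### 1.4 Open Questions

Our algorithm solves semidefinite programs, while the private power method runs in nearly linear time. Can Theorem 1.1 be achieved at a comparable cost?

The Frobenius bound in Corollary 1.4 uses the coherence of all singular vectors. Is a ratio of $1+o(1)$ possible as soon as $\ell(A_k)=o(\alpha)$?

## 2 Convergence of the residual method

Let $\|M\|_{\mathrm{rc}}$ be the largest Euclidean norm of a row or column of $M$, and let $|M|_1=\sum_{ij}|M_{ij}|$. We use the parameters
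$$T=\Theta(\Gamma),\quad \omega=1+\frac{4\log(2/\delta)}{\varepsilon},\quad \gamma=\frac{\varepsilon}{96T},\quad K=\Theta\Bigl(\frac{\Gamma^{5/2}}{\sqrt\varepsilon}\Bigr),\quad \beta=\frac1{(20K)^2},$$
with sufficiently large constants in $T$ and $K$.

A subroutine has *cost* $\eta$ if the Rényi divergence $D_\omega$ between its outputs on any two neighbors is at most $\eta$. *With high probability* (w.h.p.) means with probability $1-e^{-C'\Gamma}$, where $C'$ can be made any constant by adjusting the hidden constants. We use $\mathrm{poly}(d,\Gamma,1/\varepsilon)$ such events, so their total failure probability is at most $\delta/4$.

**Lemma 2.1.** *Let $\mathcal P=\{P:0\preceq P\preceq I,\ P_{ii}\le\beta\text{ for all }i\}$. Every $P\in\mathcal P$ satisfies $\|Pe_i\|\le\sqrt\beta$. Moreover:*

*(a) If $\ell_\lambda(A)\le\beta$, then $\|e_i^\top AW\|\le\sqrt\beta\,(\|AW\|+\lambda\|W\|)$ for all $i$ and all matrices $W$.*

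*(b) If $\ell_\lambda(A)\le\beta$, there are $P^*,Q^*\in\mathcal P$ with $\|(I-P^*)A\|\le\lambda/2$ and $\|A(I-Q^*)\|\le\lambda/2$.*

*(c) $\ell_{\lambda/s}(A)\le s^2\ell_\lambda(A)$ for all $s\ge1$.*

*(d) $\ell_\lambda(A)\le\ell(L)+\|A-L\|^2/\lambda^2$ for every matrix $L$.*

*Proof.* The first claim follows from $P^2\preceq P$. The score of row $i$ equals
$$e_i^\top A(A^\top A+\lambda^2I)^{-1}A^\top e_i=\max_{x\ne0}\frac{(e_i^\top Ax)^2}{\|Ax\|^2+\lambda^2\|x\|^2},\tag{3}$$
which gives (a). For (b), take the matrices in (2) and use $\sigma\lambda^2/(\sigma^2+\lambda^2)\le\lambda/2$. Part (c) follows from $\sigma^2+\lambda^2/s^2\ge(\sigma^2+\lambda^2)/s^2$.

For (d), let $\Pi$ project onto the column space of $L$. Then
$$|e_i^\top Ax|=|e_i^\top\Pi Ax+e_i^\top(I-\Pi)(A-L)x|\le\sqrt{\ell(L)}\,\|Ax\|+\|A-L\|\,\|x\|.$$
Apply Cauchy–Schwarz and (3). Columns are handled by transposing. ∎

### 2.1 Convergence argument

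Each round accesses $A$ through two subroutines, which we construct in Section 3.

**Lemma 2.2.** *For public $c>0$ and $Q\in\mathcal P$, there are efficient subroutines $\mathrm{Release}(R,c)$ and $\mathrm{Multiply}(R,c,Q)$, defined for all $R\in\mathbb R^{d\times d}$, each of cost $8\gamma$. If $\|R\|_{\mathrm{rc}}\le c$, then w.h.p.*

1. *$\|\mathrm{Release}(R,c)-R\|\le Kc$, and*
2. *every row of $\mathrm{Multiply}(R,c,Q)-RQ$ has norm at most $\sqrt\beta\,Kc$.*

> **Input:** Private $A$, public $B$ and $c$. Put $\rho=Kc$ and $R=A-B$.
>
> 1. Let $Z=B+\mathrm{Release}(R,c)$.
> 2. Choose $P,Q\in\mathcal P$ minimizing $\|(I-P)Z\|$ and $\|Z(I-Q)\|$.
> 3. Let $F=BQ+\mathrm{Multiply}(R,c,Q)$ and $F'=PB+\mathrm{Multiply}(R^\top,c,P)^\top$.
> 4. Find $\tilde A$ with $\|\tilde A-Z\|\le\rho$ such that all rows of $\tilde AQ-F$ and all columns of $P\tilde A-F'$ have norm at most $\sqrt\beta\rho$. If there is none, put $\tilde A=Z$.
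>
> **Output:** $Z$ and $B^+=\tilde A-(I-P)\tilde A(I-Q)$.
>
> *Figure 2: The subroutine* Refine.

The matrices $P$ and $Q$ play the role of projections onto incoherent singular subspaces. Relaxing projections to the convex set $\mathcal P$ is what frees us from rank and gap assumptions.

**Lemma 2.3.** *Refine has cost $24\gamma$. Suppose that $\ell_\lambda(A)\le\beta$ and $\|A-B\|_{\mathrm{rc}}\le c$. Then w.h.p. $\|A-Z\|\le Kc$. If also $\lambda\le Kc$, then w.h.p. $\|A-B^+\|_{\mathrm{rc}}\le c/2$.*

*Proof.* The cost is that of three calls to the subroutines of Lemma 2.2. Assume that all three are accurate. Then $\|A-Z\|\le\rho$, and $A$ is feasible in Step 4. Hence $E=A-\tilde A$ satisfies $\|E\|\le2\rho$, and the rows of $EQ$ have norm at most $2\sqrt\beta\rho$. We have the identity
$$A-B^+=EQ+PE(I-Q)+(I-P)A(I-Q).$$
Since $\|Pe_i\|\le\sqrt\beta$, each of the first two terms has rows of norm at most $2\sqrt\beta\rho$.

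For the third term, the choice of $Q$ and Lemma 2.1(b) give
$$\|A(I-Q)\|\le\rho+\|Z(I-Q^*)\|\le2\rho+\lambda/2.$$
By Lemma 2.1(a), its $i$-th row therefore has norm at most
$$\|e_i^\top A(I-Q)\|+\|Pe_i\|\,\|A(I-Q)\|\le\sqrt\beta\,\bigl(2\|A(I-Q)\|+\lambda\bigr)\le\sqrt\beta\,(4\rho+2\lambda).$$
When $\lambda\le\rho$, every row of $A-B^+$ thus has norm at most $10\sqrt\beta\rho=c/2$. The hypotheses and the definition of $B^+$ are symmetric under transposition, so the same bound holds for columns. ∎

### 2.2 Private initialization

Starting from $B_0=0$ would take about $\log(\|A\|/\lambda)$ rounds, and each round spends privacy. The next lemma brings the number of rounds down to $O(\Gamma)$.

**Lemma 2.4.** *There is an efficient $(\varepsilon/2,\delta/2)$-private subroutine Init with the following guarantee. If $\lambda\in[\lambda_{\min},\lambda_{\max}]$ and $\ell_\lambda(A)\le\beta$, then with probability $1-\delta/2$ its output satisfies*
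$$c_0\le e^{O(\Gamma)}\lambda\qquad\text{and}\qquad\|A-B_0\|\le c_0/2+3\lambda.$$

*Proof.* Let $t=\Theta(\Gamma/\varepsilon)$ be an integer, with a large constant. Assign each row and each column independently to one of $t$ uniformly random groups. Let $\Pi_g$ and $\Pi'_g$ be the coordinate projections onto the rows and columns of group $g$. Define
$$\eta_g=\min_{\|W\|\le\sqrt{2t}}\|(A-W\Pi_gA)\Pi'_g\|,\qquad C_g=W_g\Pi_gA,$$
where $W_g$ is the minimizer of least Frobenius norm. The pair $(\eta_g,C_g)$ depends only on $\Pi_gA$ and $A\Pi'_g$. Changing one entry of $A$ therefore affects at most two pairs.

Put $N=80d^2\sqrt t/\delta$. Consider the scales $r=\lambda_{\min},2\lambda_{\min},4\lambda_{\min},\dots$, up to the first that is at least $N\lambda_{\max}$. For each $r$, partition $\mathbb R^{d\times d}$ into cubes of side $r$ by a uniformly shifted grid. Group $g$ *votes* for the cube containing $C_g$ if $\eta_g\le r$, and abstains otherwise. Let $n_r$ be the largest number of votes that a cube receives.

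Each $n_r$ has sensitivity $2$. Run AboveThreshold (Fact A.2) on these counts, in increasing order of $r$, with threshold $0.8t$. If it stops at $r$, output the center $B_0$ of the winning cube and $c_0=8\sqrt t\,dr$. If it never stops, output $(0,\lambda_{\min})$.

*Privacy.* Fix the groups and grids. The number of scales is $e^{O(\Gamma)}$. So, except with probability $\delta/10$, every noise term in AboveThreshold is smaller than $t/20$ in magnitude. In that event it can stop only at a scale with $n_r\ge0.7t$. At any such scale the winning cube is the same for every neighbor of $A$, because $0.7t-2>t/2$. Since the stopping scale is $(\varepsilon/2,0)$-private, the output is $(\varepsilon/2,\delta/10)$-private.

*Accuracy.* Let $\Sigma=A^\top A+\lambda^2I$ and $v_i=\Sigma^{-1/2}A^\top e_i$. Then $\|v_i\|^2\le\beta$ and $\sum_iv_iv_i^\top\preceq I$. The sum $\sum_i(t(\Pi_g)_{ii}-1)v_iv_i^\top$ has independent centered terms of norm at most $t\beta$, and its variance is at most $t\beta$. As $t\beta=O(\Gamma^{-4})$ with a small constant, Fact A.3 shows that w.h.p. this sum has norm at most $1/2$. Rearranging, and arguing in the same way for columns, we obtain for all $g$
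$$A^\top A\preceq2tA^\top\Pi_gA+\lambda^2I,\qquad AA^\top\preceq2tA\Pi'_gA^\top+\lambda^2I.$$

The first inequality says that $A$ equals a contraction times the matrix obtained by stacking $\sqrt{2t}\,\Pi_gA$ on $\lambda I$. Thus $\|A-W\Pi_gA\|\le\lambda$ for some $W$ with $\|W\|\le\sqrt{2t}$, and so $\eta_g\le\lambda$. The second inequality gives, for every matrix $Y$,
$$\|YA\|\le\sqrt{2t}\,\|YA\Pi'_g\|+\lambda\|Y\|.\tag{4}$$
Taking $Y=I-W_g\Pi_g$ shows that $\|A-C_g\|\le4\sqrt t\lambda$.

All the $C_g$ therefore lie in a cube of side $8\sqrt t\lambda$. At the first scale $r\ge N\lambda$, the grid cuts this cube with probability at most $8d^2\sqrt t/N=\delta/10$. If it does not, then $n_r=t$. So with probability $1-\delta/2$ we stop at some $r\le2N\lambda$ with $n_r\ge0.7t$. This proves the bound on $c_0$.

Let $G$ be the set of groups that vote for the winning cube, and put $Y=I-|G|^{-1}\sum_{g\in G}W_g\Pi_g$. The projections $\Pi_g$ are mutually orthogonal, so
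$$\|Y\|\le1+\sqrt{2t/|G|}\le3.$$
We have $YA=A-\bar C$, where $\bar C$ is the average of the $C_g$ over $G$. It lies in the winning cube, whose spectral diameter is at most $dr$. Hence $\|YA\Pi'_g\|\le\eta_g+dr\le2dr$ for $g\in G$. By (4),
$$\|A-B_0\|\le dr+2\sqrt{2t}\,dr+3\lambda\le c_0/2+3\lambda.\qquad∎$$

### 2.3 Proof of Theorem 1.1

The $T$ rounds have total cost $24\gamma T=\varepsilon/4$. By Fact A.1 they are $(\varepsilon/2,\delta/2)$-private. Composing them with Init proves privacy.

For accuracy, we first show that $\ell_\lambda(A)\le\beta$ implies error at most $12\lambda$. Assume the conclusion of Lemma 2.4. The output always lies in $\mathrm{Ball}(B_0,c_0)$. If $c_0<6\lambda$, its error is therefore at most $3c_0/2+3\lambda\le12\lambda$.

Otherwise $\|A-B_0\|_{\mathrm{rc}}\le\|A-B_0\|\le c_0$. Let $j^*$ be the least $j$ with $K2^{-j}c_0<\lambda$. Then $j^*\le\log_2K+O(\Gamma)<T$. (The constant in $K$ grows only polynomially with the constant in $T$, so the latter can be chosen large enough.)

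By induction using Lemma 2.3, for all $j\le j^*$ we have $\|A-B_j\|_{\mathrm{rc}}\le c_j$ and $A\in\mathrm{Ball}(Z_j,Kc_j)$. The balls up to index $j^*$ thus have the common point $A$. The output then lies in $\mathrm{Ball}(Z_{j^*},Kc_{j^*})$, and its error is at most $2\lambda$.

Finally, run the algorithm with $\lambda_{\min}/12$ in place of $\lambda_{\min}$, and choose $C$ so that $\alpha\le\beta/144$. By Lemma 2.1(c), $\ell_\lambda(A)\le\alpha$ implies $\ell_{\lambda/12}(A)\le\beta$. The error is then at most $\lambda$. ∎

## 3 Releasing a matrix with short rows and columns

We prove Lemma 2.2 by splitting $R$ according to the magnitudes of its entries. After scaling, each piece lies in a convex set
$$\mathcal K_\Delta=\{R:|R_{ij}|\le1,\text{ and every row and column has }\ell_1\text{-norm at most }\Delta\},\qquad\Delta\ge1.$$

### 3.1 Spectral error

**Lemma 3.1.** *There is an efficient mechanism on $\mathcal K_\Delta$ whose output is w.h.p. within $O(\sqrt{\Delta\Gamma^3/\varepsilon})$ of its input in spectral norm. Its outputs on $R,R'\in\mathcal K_\Delta$ satisfy $D_\omega\le\gamma|R-R'|_1$ whenever $|R-R'|_1\le8$.*

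The mechanism computes an entropy-regularized approximation of $R$ and releases a Poisson sample of it. Let $q$ be the least even integer with $q\ge\max\{4,\log d\}$. Put
$$\kappa=\log(d^2+1),\qquad h=\frac1{8\omega},\qquad\xi=\sqrt{\kappa q\Delta/h},$$
and define
$$\varphi(s)=\int_0^s\operatorname{arsinh}(d^2u/2)\,du,\qquad\Psi(M)=\frac{\kappa\Delta}{q}\operatorname{tr}\bigl[(MM^\top/\xi^2)^{q/2}\bigr].$$

Let $S$ minimize $\sum_{ij}\varphi(S_{ij})+\Psi(R-S)$. This objective is smooth and coercive, and its Hessian is positive definite. So $S$ is unique and depends smoothly on $R$. Writing $M=R-S$ and $X=\nabla\Psi(M)$, the optimality condition is
$$S_{ij}=d^{-2}\bigl(e^{X_{ij}}-e^{-X_{ij}}\bigr).\tag{5}$$
The mechanism draws independent variables $n^\pm_{ij}\sim\mathrm{Poisson}(\gamma d^{-2}e^{\pm X_{ij}})$ and outputs $Y=(n^+-n^-)/\gamma$. Its mean is $S$. We write $w_{ij}=2d^{-2}\cosh X_{ij}$.

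The Hessian of $\Psi$ is unbounded in general. The key point is that its diagonal is small at the optimum.

**Claim 3.2.** *Let $R\in\mathcal K_\Delta$. Then $\|M\|\le e\xi$, every row and column of $w$ sums to at most $6\Delta$, and $\partial^2\Psi(M)/\partial M_{ij}^2\le h$ for all $i,j$.*

*Proof.* The formula for the gradient gives
$$\sum_jM_{ij}X_{ij}=\kappa\Delta\bigl[(MM^\top/\xi^2)^{q/2}\bigr]_{ii}\ge0.\tag{6}$$
By (5), $X_{ij}$ has the sign of $S_{ij}$, so $M_{ij}X_{ij}\le(|R_{ij}|-|S_{ij}|)|X_{ij}|$. This can be positive only if $|S_{ij}|\le1$, and then $|X_{ij}|\le\kappa$. Hence $M_{ij}X_{ij}\le\kappa|R_{ij}|$, and the sum in (6) is at most $\kappa\Delta$. The same holds for columns. In terms of the symmetric matrix
$$H=\frac1\xi\begin{pmatrix}0&M\\M^\top&0\end{pmatrix},$$
we have shown that every diagonal entry of $H^q$ is at most $1$. Summing over the first block gives $\|M\|\le d^{1/q}\xi\le e\xi$.

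Next fix $i$ and let $J=\{j:|S_{ij}|\ge\max(|R_{ij}|,1/d)\}$. For $j\in J$ we have $|X_{ij}|\ge\log d\ge\kappa/3$. So (6) gives
$$0\le\kappa\Delta-\frac\kappa3\sum_{j\in J}(|S_{ij}|-|R_{ij}|).$$
It follows that $\sum_j|S_{ij}|\le\Delta+1+3\Delta\le5\Delta$. Since $w_{ij}\le|S_{ij}|+2d^{-2}$, row $i$ of $w$ sums to at most $6\Delta$. Columns are symmetric.

Finally, let $V=e_ie_{d+j}^\top+e_{d+j}e_i^\top$. Since $\Psi(M)=\frac{\kappa\Delta}{2q}\operatorname{tr}H^q$, we have
$$\frac{\partial^2\Psi}{\partial M_{ij}^2}=\frac{\kappa\Delta}{2\xi^2}\sum_{m=0}^{q-2}\operatorname{tr}(H^mVH^{q-2-m}V).$$
In an eigenbasis of $H$ with eigenvalues $x_u$, the $m$-th trace is $\sum_{u,v}x_u^mx_v^{q-2-m}V_{uv}^2$. By the weighted AM–GM inequality, this is at most $\operatorname{tr}(H^{q-2}V^2)$. That trace is a sum of two diagonal entries of $H^{q-2}$. By Jensen's inequality and the bound on the diagonal of $H^q$, each is at most $1$. The second derivative is therefore at most $\kappa\Delta q/\xi^2=h$. ∎

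**Claim 3.3.** *Let $R,R'\in\mathcal K_\Delta$ with $s=|R-R'|_1\le8$, and let $X,X'$ be the corresponding gradients. Then*
$$\max_{ij}|X_{ij}-X'_{ij}|\le sh\qquad\text{and}\qquad\sum_{ij}w_{ij}(X_{ij}-X'_{ij})^2\le s^2h.$$

*Proof.* Put $E=R'-R$ and move along the segment $R+zE$, $0\le z\le1$, which stays in $\mathcal K_\Delta$. Dots denote derivatives in $z$. Let $\mathcal H$ be the Hessian of $\Psi$ at the current $M$, and let $\|W\|_{\mathcal H}^2=\langle W,\mathcal HW\rangle$. By Claim 3.2 and the triangle inequality, $\|W\|_{\mathcal H}\le\sqrt h\,|W|_1$.

We have $\dot X=\mathcal H\dot M$ and $E=\dot M+\dot S$. Differentiating (5) gives $\dot S_{ij}=w_{ij}\dot X_{ij}$. Therefore
$$\|\dot M\|_{\mathcal H}^2+\sum_{ij}w_{ij}\dot X_{ij}^2=\langle E,\mathcal H\dot M\rangle\le s\sqrt h\,\|\dot M\|_{\mathcal H}.$$
This implies $\|\dot M\|_{\mathcal H}\le s\sqrt h$ and $\sum_{ij}w_{ij}\dot X_{ij}^2\le s^2h/4$. It follows that
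$$|\dot X_{ij}|=|\langle e_ie_j^\top,\mathcal H\dot M\rangle|\le sh,$$
which gives the first bound. Since $sh\le1$, each $w_{ij}$ changes by a factor of at most $e$ along the segment. Integrating and applying Cauchy–Schwarz bounds the sum in the claim by $es^2h/4\le s^2h$. ∎

*Proof of Lemma 3.1.* For Poisson distributions with means $\nu$ and $\nu e^{-x}$, direct summation gives
$$(\omega-1)D_\omega=\nu\bigl(e^{(\omega-1)x}-\omega+(\omega-1)e^{-x}\bigr).$$
If $\omega|x|\le1$, the inequality $e^y\le1+y+y^2$ for $|y|\le1$ yields $D_\omega\le\omega\nu x^2$. By Claim 3.3 this applies to every $n_{ij}^\pm$. Summing over them gives
$$D_\omega\le\omega\gamma s^2h=\gamma s^2/8\le\gamma s.$$

For accuracy, put $u=C_1\sqrt{\Delta\Gamma/\gamma}$ for a large constant $C_1$. If $u>12\Delta$, a condition on public parameters only, we let the mechanism output $0$ instead. Its error is then $\|R\|\le\Delta\le u$.

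Suppose that $u\le12\Delta$. For $n\sim\mathrm{Poisson}(\nu)$, a matrix $V$ as in the proof of Claim 3.2, and $|\theta|\le1$, we have
$$\log\mathbb E\,e^{\theta(n-\nu)V}=\nu(e^{\theta V}-\theta V-I)\preceq\nu\theta^2V^2.$$
By Claim 3.2, these bounds sum over all $n^\pm_{ij}$ to at most $6\gamma\Delta\theta^2I$. Fact A.3 with $\theta=u/(12\Delta)$ gives
$$\Pr\{\|Y-S\|\ge u\}\le2d\,e^{-\gamma u^2/(24\Delta)}.$$
So w.h.p. $\|Y-R\|\le e\xi+u=O(\sqrt{\Delta\Gamma^3/\varepsilon})$. ∎

### 3.2 Row error

**Lemma 3.4.** *For public $Q\in\mathcal P$ there is an efficient mechanism on $\mathcal K_\Delta$ that w.h.p. estimates every row of $RQ$ to Euclidean error $O(\sqrt{\beta\Delta\Gamma^3/\varepsilon})$. It satisfies the divergence bound of Lemma 3.1.*

*Proof.* Add independent $N(0,\zeta^2)$ noise to the entries of $RQ$, where $\zeta^2=4\omega\beta/\gamma$. Then project each row onto the convex set $\{Qz:\|z\|_1\le\Delta\}$, which contains the true row.

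If $s=|R-R'|_1\le8$, then $\|(R-R')Q\|_F\le s\sqrt\beta$. By Fact A.1, $D_\omega\le\omega\beta s^2/(2\zeta^2)\le\gamma s$.

Let $y$ be a true row, $g$ its noise and $\hat y$ the projection of $y+g$. Optimality of the projection gives
$$\|\hat y-y\|^2\le\langle\hat y-y,g\rangle\le2\Delta\|Qg\|_\infty.$$
Each coordinate of $Qg$ is Gaussian with variance at most $\beta\zeta^2$. So w.h.p. the right side is $O(\Delta\zeta\sqrt{\beta\Gamma})=O(\beta\Delta\Gamma^{3/2}/\varepsilon)$. ∎

### 3.3 Proof of Lemma 2.2

For $0\le m\le\lceil\log_2d\rceil$, put $\tau_m=2^{-m}c$ and $\Delta_m=2\cdot4^m$. Form $R^{(m)}$ by keeping the entries of $R$ with magnitude in $(\tau_m/2,\tau_m]$ and dividing them by $\tau_m$. Scale down each row whose $\ell_1$-norm exceeds $\Delta_m$ to that norm, and then do the same for columns. The result lies in $\mathcal K_{\Delta_m}$.

Release applies Lemma 3.1 to each piece independently, and Multiply applies Lemma 3.4. Both return the sum of the answers, weighted by $\tau_m$.

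Changing one entry of $R$ by any amount changes the pieces by a total of at most $2$ in $|\cdot|_1$. Radial projection onto a norm ball is $2$-Lipschitz in that norm. After the two scaling steps the total change is therefore at most $8$, and the cost is at most $8\gamma$.

Now suppose that $\|R\|_{\mathrm{rc}}\le c$. No entry exceeds $c$, and
$$\sum_j|R^{(m)}_{ij}|\le2\sum_jR_{ij}^2/\tau_m^2\le\Delta_m.$$
The same holds for columns, so no scaling occurs. Since $\tau_m\sqrt{\Delta_m}=\sqrt2\,c$, each of the $O(\Gamma)$ pieces contributes $O(c\sqrt{\Gamma^3/\varepsilon})$ to the error of Release. It contributes $\sqrt\beta$ times as much to each row error of Multiply.

The entries that belong to no piece have magnitude at most $c/d$. They contribute at most $c$ to the first error. They contribute at most $\sqrt\beta c$ to the second, because $\|Qz\|\le\sqrt\beta\|z\|_1$. ∎

## 4 Low-rank approximation

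### 4.1 Upper bounds

**Lemma 4.1.** *There is an efficient $(\varepsilon,\delta)$-private algorithm with the following guarantee. If $A$ is a $b$-bit matrix and $\ell_\lambda(A)\le\alpha$ for some $\lambda>0$, then $\|A-\hat A\|\le4\lambda$ with probability $1-\delta$. If also $\lambda\le2^{-b}/4$, then $\hat A=A$ with this probability.*

*Proof.* Multiply by $2^b$, so that $A$ has integer entries. Apply Theorem 1.1 with $\lambda_{\min}=1/4$ and $\lambda_{\max}=d4^b\ge\|A\|$. Replace the output by $0$ if its norm exceeds $2\lambda_{\max}$. Then round its entries to the nearest integers, provided this moves it by at most $1/4$ in spectral norm.

If $\lambda\le1/4$, the theorem applies at scale $1/4$, and rounding returns $A$. If $1/4<\lambda\le\lambda_{\max}$, the error is at most $\lambda+1/4$. If $\lambda>\lambda_{\max}$, it is at most $3\lambda_{\max}+1/4$. ∎

*Proof of Corollary 1.2.* Let $\sigma$ be the infimum in the statement. By Lemma 2.1(d), $\ell_\lambda(A)\le\alpha$ for all positive $\lambda\ge\sigma\sqrt{2/\alpha}$. Lemma 4.1 gives $\|A-\hat A\|\le4\sigma\sqrt{2/\alpha}$, including when $\sigma=0$. For the truncation, Weyl's inequality gives
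$$\|A-\hat A_k\|\le\|A-\hat A\|+\sigma_{k+1}(\hat A)\le\sigma_{k+1}+2\|A-\hat A\|.\tag{7}$$
Finally, $\sigma\le\sigma_{k+1}$ whenever $\ell(A_k)\le\alpha/2$. ∎

*Proof of Corollary 1.4.* Expanding (2) in singular vectors gives
$$\ell_\lambda(A)\le\frac\mu d\sum_i\frac{\sigma_i^2}{\sigma_i^2+\lambda^2}\le\frac{\mu m}d+\frac{\mu\tau^2}{\lambda^2}.$$
By Lemma 4.1, $E=\hat A-A$ therefore satisfies $\|E\|\le4\tau\sqrt{2\mu/\alpha}$. The first bound follows from (7). The second follows from Wedin's bound $\|(I-XX^\top)U\|=O(\|E\|/(\sigma_k-\sigma_{k+1}))$ [Wed72].

For the third, let $x=\|A-\hat A_k\|_F$ and $y=\|A-A_k\|_F$. Expanding the inequality $\|\hat A-\hat A_k\|_F^2\le\|\hat A-A_k\|_F^2$ gives
$$x^2-y^2\le2\langle E,\hat A_k-A_k\rangle\le2\sqrt{2k}\,\|E\|\,(x+y),$$
because $\hat A_k-A_k$ has rank at most $2k$. Hence $x\le y+2\sqrt{2k}\|E\|$. For $k\le m$ we have $\tau\le y/\sqrt d$, which completes the proof. ∎

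### 4.2 Lower bounds

We use a reconstruction argument, as Hardt and Roth [HR13] do. Assume the hypotheses of Theorem 1.3 and put $D=\lfloor1/(2\varepsilon)\rfloor$. Then $D\ge3$ and $1/(4\varepsilon)\le D\le d$.

**Lemma 4.2.** *Let $G\in\mathbb R^{d\times d}$ have at most $D$ nonzero entries in each row. Suppose that $Gv=s\mathbf 1/\sqrt d$ for a unit vector $v$ and some $s>0$. For every $(\varepsilon,\delta)$-private algorithm there is $x\in\{\pm1\}^d$ such that, on input $A=\mathrm{diag}(x)G$, we have $\|A-\hat A\|>s/4$ with probability at least $1/4$.*

*Proof.* Choose $x$ uniformly, and guess $x_i$ to be the sign of $(\hat Av)_i$. Flipping $x_i$ changes at most $D$ entries of $A$. By group privacy, the probability $p_i$ of a wrong guess satisfies
$$1-p_i\le e^{D\varepsilon}p_i+De^{D\varepsilon}\delta\le\sqrt e\,(p_i+1/20).$$
So $p_i\ge1/3$.

On the other hand, $Av=sx/\sqrt d$. If $\|A-\hat A\|\le s/4$, then at most $d/16$ guesses are wrong. The error therefore exceeds $s/4$ with probability at least $1/3-1/16>1/4$, on average over $x$. ∎

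*Proof of Theorem 1.3.* For the first item, let $G$ have $D$ all-ones columns and zeros elsewhere, and let $v$ be the normalized indicator of those columns. Then $A$ has rank one, $\ell(A)=1/D\le4\varepsilon$ and $s=\|A\|$.

For the second, Marcus, Spielman and Srivastava [MSS18] show that for $D\ge3$ some sum $G$ of $D$ permutation matrices of order $d$ has $\sigma_2(G)\le2\sqrt{D-1}$. Take $v=\mathbf 1/\sqrt d$, so that $s=D$. The top singular vectors of $A$ are $x/\sqrt d$ and $v$, so $\ell(A_1)=1/d$. Moreover $s/4\ge\sigma_2\sqrt D/8\ge\sigma_2/(16\sqrt\varepsilon)$.

For the third, let $G$ be $\lambda\sqrt{a/D}$ times a $0/1$ circulant matrix with $D$ ones per row. Then $\ell_\lambda(A)\le\|A\|_{\mathrm{rc}}^2/\lambda^2=a$. With $v=\mathbf 1/\sqrt d$ we get $s=\lambda\sqrt{aD}\ge\lambda\sqrt{a/\varepsilon}/2$. ∎

The first two items are invariant under scaling $G$. They therefore also hold under the weaker definition of [HP14], which protects only changes of size at most $1$.

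## References

[AM15] A. El Alaoui and M. Mahoney. Fast randomized kernel ridge regression with statistical guarantees. NIPS 2015.

[BDKU20] S. Biswas, Y. Dong, G. Kamath and J. Ullman. CoinPress: Practical private mean and covariance estimation. NeurIPS 2020.

[BDWY16] M.-F. Balcan, S. Du, Y. Wang and A. Yu. An improved gap-dependency analysis of the noisy power method. COLT 2016.

[CLMW11] E. Candès, X. Li, Y. Ma and J. Wright. Robust principal component analysis? J. ACM, 2011.

[CMM17] M. Cohen, C. Musco and C. Musco. Input sparsity time low-rank approximation via ridge leverage score sampling. SODA 2017.

[dN25] T. d'Orsi and G. Novikov. Tight differentially private PCA via matrix coherence. arXiv:2510.26679.

[DR14] C. Dwork and A. Roth. *The Algorithmic Foundations of Differential Privacy.* 2014.

[EKKL20] M. Eliáš, M. Kapralov, J. Kulkarni and Y. T. Lee. Differentially private release of synthetic graphs. SODA 2020.

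[FLPXZ26] C. Fan, J. Liu, P. Peng, H. Xu and Z. Zou. Private approximation of graph spectra and cuts via spectral amplifiers. arXiv:2607.18846.

[HP14] M. Hardt and E. Price. The noisy power method: A meta algorithm with applications. NIPS 2014. arXiv:1311.2495.

[HR12] M. Hardt and A. Roth. Beating randomized response on incoherent matrices. STOC 2012.

[HR13] M. Hardt and A. Roth. Beyond worst-case analysis in private singular vector computation. STOC 2013.

[Lep91] O. Lepski. On a problem of adaptive estimation in Gaussian white noise. Theory Probab. Appl., 1991.

[Mir17] I. Mironov. Rényi differential privacy. CSF 2017.

[MSS18] A. Marcus, D. Spielman and N. Srivastava. Interlacing families IV: Bipartite Ramanujan graphs of all sizes. SIAM J. Comput., 2018.

[NNSAJ14] P. Netrapalli, U. Niranjan, S. Sanghavi, A. Anandkumar and P. Jain. Non-convex robust PCA. NIPS 2014.

[NRS07] K. Nissim, S. Raskhodnikova and A. Smith. Smooth sensitivity and sampling in private data analysis. STOC 2007.

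[NTZ13] A. Nikolov, K. Talwar and L. Zhang. The geometry of differential privacy: The sparse and approximate cases. STOC 2013.

[SS21] V. Singhal and T. Steinke. Privately learning subspaces. NeurIPS 2021.

[TR10] A. Talwalkar and A. Rostamizadeh. Matrix coherence and the Nyström method. UAI 2010.

[Tro12] J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.

[Tsf24] E. Tsfadia. On differentially private subspace estimation in a distribution-free setting. NeurIPS 2024.

[Upa18] J. Upadhyay. The price of privacy for low-rank factorization. NeurIPS 2018.

[Wed72] P.-Å. Wedin. Perturbation bounds in connection with singular value decomposition. BIT, 1972.

## A Standard privacy and concentration facts

The Rényi divergence of order $\omega>1$ is $D_\omega(p\|p')=\frac1{\omega-1}\log\mathbb E_{p'}(dp/dp')^\omega$.

**Fact A.1** ([Mir17]). *Costs add under adaptive composition and do not increase under post-processing. A mechanism of cost $\eta$ is $\bigl(\eta+\frac{\log(1/\delta')}{\omega-1},\delta'\bigr)$-private for every $\delta'\in(0,1)$. The divergence between $N(y,\zeta^2I)$ and $N(y',\zeta^2I)$ is $\omega\|y-y'\|^2/(2\zeta^2)$.*

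**Fact A.2** (AboveThreshold [DR14]). *Given a sequence of queries of sensitivity $2$, add Laplace noise of scale $8/\varepsilon$ to a threshold and independent Laplace noise of scale $16/\varepsilon$ to each query. Reporting the index of the first noisy query that exceeds the noisy threshold, or that there is none, is $(\varepsilon/2,0)$-private.*

**Fact A.3** ([Tro12]). *Let $Y=\sum_iY_i$ be a sum of independent random symmetric $n\times n$ matrices. For $\theta>0$, the largest eigenvalue of $Y$ is at least $u$ with probability at most*
$$e^{-\theta u}\operatorname{tr}\exp\Bigl(\sum_i\log\mathbb E\,e^{\theta Y_i}\Bigr).$$
*If $\mathbb EY_i=0$, $\|Y_i\|\le L$ and $\|\sum_i\mathbb EY_i^2\|\le v$, then*
$$\Pr\{\|Y\|\ge u\}\le2n\exp\Bigl(-\frac{u^2/2}{v+Lu/3}\Bigr).$$
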